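# From Gibbs sampling to Plug-and-Play proximal MCMC: convergence on manifolds and a square-root law between modes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Plug-and-Play Proximal Stochastic Gradient Langevin Algorithm (PnP-PSGLA) accesses the prior only through a denoiser at one noise level. We determine what it samples for singular, non-log-concave priors. When the prior lives on a connected manifold, we couple its whole trajectory with the exact Gibbs sampler of the posterior. It follows that PnP-PSGLA samples the true posterior with a number of denoiser calls that is polynomial in the intrinsic dimension and the Poincaré constant, and independent of the ambient dimension. When the prior has separated modes, we compute the exact exponential order of the time needed to find a new mode. It is the square root of the corresponding time for small-step Langevin sampling. This acceleration has a price: the invariant law depends on the weights of the modes through their square roots, and this bias persists as the noise level goes to zero.

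## 1 Introduction

Bayesian inverse problems require samples from a posterior $\pi\propto e^{-f}p$ on $\mathbb R^d$, where $f$ is a known negative log-likelihood and $p$ is the prior. Plug-and-Play methods [1, 2] know $p$ only through an approximation of its Minimum Mean Square Error (MMSE) denoiser at a noise variance $\gamma>0$,
$$D(y)=\frac{\int x\,e^{-|y-x|^2/2\gamma}\,p(dx)}{\int e^{-|y-x|^2/2\gamma}\,p(dx)}.$$
Renaud, De Bortoli, Leclaire and Papadakis [3] introduced PnP-PSGLA,
$$Y_{n+1}=X_n-\gamma\nabla f(X_n)+\sqrt{2\gamma}\,Z_{n+1},\qquad X_{n+1}=D(Y_{n+1}),\tag{1}$$
with $Z_n\sim\mathcal N(0,I_d)$ i.i.d. In their experiments it finds minor modes much sooner than PnP-ULA [2]. With step-size $\tau\gamma$, $\tau\in(0,1]$, the latter reads
$$Y_{n+1}=Y_n-\tau\gamma\nabla f(Y_n)+\tau\big(D(Y_n)-Y_n\big)+\sqrt{2\tau\gamma}\,Z_{n+1}.\tag{2}$$

Two questions remain after [3]. The first is whether (1) samples $\pi$. The theory of [3] treats the denoiser as the proximal operator of a fixed weakly convex function, and its step-size condition makes this operator $2$-Lipschitz. MMSE denoisers of curved priors are far from this class: for the uniform law on the unit circle, $\nabla D(0)=I_2/(2\gamma)$. Moreover, for a singular prior the drift $(D(y)-y)/\gamma$ has stiffness at least $1/\gamma$ while the step-size is $\gamma$. So (1) never enters the small-step regime, however small $\gamma$ is.

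The second question, raised in the conclusion of [3], is why PSGLA is faster than ULA. We answer both questions for priors supported on manifolds or on separated sets.

| | Dynamics | Prior on a manifold | Bound free of $d$ | Transition times and mode weights |
|---|---|---|---|---|
| [2, 4] | PnP-ULA | ✗ | ✗ | ✗ |
| [3] | PSGLA | ✗ | ✗ | ✗ |
| [5] | continuous time | ✓ (no rate) | ✗ | ✗ |
| This paper | PnP-PSGLA | ✓ | ✓ | ✓ |

*Table 1: Guarantees relative to the unsmoothed target.*

### 1.1 Contributions

**(1)** For a prior on a manifold, we prove that PnP-PSGLA follows the exact Gibbs sampler of $\pi$ for almost $\gamma^{-2}$ iterations. The result covers inexact denoisers (Theorem 1 in Section 2). **(2)** We deduce convergence to the true posterior, with a complexity that does not involve $d$ (Theorem 2 in Section 2). **(3)** We prove an exponential acceleration of PnP-PSGLA over PnP-ULA with $\tau<1$, with exact exponents (Theorem 3 in Section 3). **(4)** We prove that PnP-PSGLA takes the square root of the weights of separated modes (Theorem 4 in Section 3).

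### 1.2 Notations and definitions

We write $\mathsf{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $\mathsf H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. The Hellinger distance $\mathsf H$ is a metric and decreases under a push-forward $\Gamma\#$. Its square is jointly convex, and $\mathsf H^2\le\mathsf{TV}\le\sqrt2\,\mathsf H$.

The *Gibbs sampler* of $\pi$, also called the proximal sampler [6, 7], is the $\pi$-reversible chain $(G_n)$ defined as follows. Draw $Y\sim\mathcal N(G_n,\gamma I_d)$, then draw $G_{n+1}$ from the law proportional to $e^{-|Y-x|^2/2\gamma}\pi(dx)$. This second step is an exact conditional draw, which a denoiser does not provide.

## 2 Coupling with the Gibbs sampler and convergence on manifolds

In this section and in Appendix A, $c$, $C$ and the constants in $O(\cdot)$ are universal.

**Assumption 1.** We have $p=e^{-g}\,\mathrm{vol}_M$, where $M\subset\mathbb R^d$ is a smooth, compact, connected submanifold of dimension $k\ge1$ without boundary. Moreover:

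(i) For each $x\in M$, with tangent space $T_x$, there is a smooth $\Phi_x:T_x\cap B(0,1)\to T_x^\perp$ with $\Phi_x(0)=0$, $\nabla\Phi_x(0)=0$, $\|\nabla^2\Phi_x\|_{op}\le1$ and
$$M\cap B(x,1)\subset\{x+u+\Phi_x(u):u\in T_x,\ |u|<1\}\subset M.$$

(ii) We have $f,g\in\mathcal C^2(\mathbb R^d)$. For some $L\ge1$, their gradients are bounded by $L$ on $M$ and their Hessians are bounded by $L^2$ on $\mathbb R^d$ in operator norm.

Assumption 1(i) only fixes the unit of length, since every such manifold satisfies it after a dilation. No convexity is required. We set
$$\kappa=k+\log(1/\gamma),\qquad \delta=\gamma\,\kappa^2(\kappa+L)^2,$$
and consider $\gamma\in(0,1)$ such that
$$\delta\le c,\qquad \gamma\log\mathrm{vol}(M)\le c.\tag{3}$$

We allow (1) to be run with any measurable denoiser $\hat D$, so that $X_j=\hat D(Y_j)$. Let $e_j=\hat D(Y_j)-D(Y_j)$. Let $e_j^{\rm tan}$ be its projection on the tangent space at a measurably chosen point of $M$ nearest to $D(Y_j)$. Define
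$$\epsilon_j^2=\frac{|e_j^{\rm tan}|^2+\delta\,|e_j|^2}{\gamma},\qquad \mathcal E_n=\Big(\sum_{j=1}^n\mathbb E\,\epsilon_j^2\Big)^{1/2}.$$
For the exact denoiser, $\mathcal E_n=0$ and $D(Y_j)=X_j$.

**Theorem 1.** *Under Assumption 1 and (3), let $X_0\in M$ and $n\ge1$. There is a coupling of PnP-PSGLA with the Gibbs sampler of $\pi$ started at $G_0=X_0$ such that*
$$\mathbb P\Big[\max_{1\le j\le n}|D(Y_j)-G_j|>\gamma k\Big]\le C\big(\delta\sqrt n+\mathcal E_n\big).$$

Theorem 1 is proved in Appendix A.4. It says that one denoiser call, preceded by twice the training noise variance, replaces one exact conditional draw. The dimension $d$ does not appear, although the injected noise has norm about $\sqrt{2\gamma d}$ and may be much larger than $M$ itself.

The theorem is also a stability result. Over $n\asymp1/\gamma$ iterations, it asks for tangential errors that are small compared with $\gamma$, which is the scale required of all errors in [3, Theorem 4]. Normal errors only need to be small compared with $\sqrt\gamma/(\kappa(\kappa+L))$.

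*Sketch of the proof of Theorem 1.* In a chart, the normal noise perturbs the denoiser by a random term of relative order $\sqrt\gamma$. Such an error is too large to be summed over $1/\gamma$ steps. However, it is odd in the normal noise, so it disappears at first order from the law of the next iterate. Both transition laws are then within $O(\delta)$ of the same Gaussian in Hellinger distance, and squared Hellinger distances add up along the trajectory.

Let $C_P\ge1$ be such that $\mathrm{Var}_\pi(h)\le C_P\int|\nabla h|^2d\pi$ for all smooth $h$. Let $\Lambda\ge1$ be such that $d\pi/d\mathrm{vol}_M\ge e^{-\Lambda}$. Both constants are finite under Assumption 1.

**Theorem 2.** *Under Assumption 1 and (3), for all $X_0\in M$ and $n\ge1$, there is a coupling with $X^\star\sim\pi$ such that*
$$\mathbb P\big[|D(Y_n)-X^\star|>\gamma k\big]\le e^{\Lambda/2}\gamma^{-k/4}\Big(1+\frac{\gamma}{C_P}\Big)^{-(n-1)}+C\big(\delta\sqrt n+\mathcal E_n\big).$$
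*In particular, with the exact denoiser, $\varepsilon\in(0,1)$ and a suitable $\gamma$, we have $\mathbb P[|X_n-X^\star|>\varepsilon]\le\varepsilon$ after*
$$n=\tilde O\Big(\frac{C_P^2\,(\Lambda+k)^2\,k^4(k+L)^4}{\varepsilon^2}\Big)$$
*denoiser calls, where $\tilde O$ hides logarithms of the displayed parameters.*

Theorem 2 is proved in Appendix A.5. Its target is the posterior itself, with no smoothing and no surrogate regularizer.

## 3 Acceleration and bias between modes

We now turn to priors with several modes. In this section and in Appendix B, the problem is fixed and $\gamma\to0$.

**Assumption 2.** We have $p=\sum_{i=1}^Kw_ip_i$ with $K\ge2$, weights $w_i>0$, and probability measures $p_i$ with disjoint compact supports $S_i$. For some $\ell_0<\infty$, any two points of $S_i$ are joined in $S_i$ by a path of length at most $\ell_0$. The gradient $\nabla f$ is Lipschitz.

The modes may be points, convex bodies or manifolds of different dimensions, and need not have densities. We write $S=\bigcup_iS_i$, $\Delta_{ij}=\mathrm{dist}(S_i,S_j)$ and $\Delta_0=\min_{i\ne j}\Delta_{ij}$.

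**Theorem 3.** *Under Assumption 2, let $\Delta=\mathrm{dist}(S_1,S\setminus S_1)$. Start from $Y_0\in S_1$, with $X_0=D(Y_0)$ in (1), and let $T=\inf\{n:\mathrm{dist}(Y_n,S\setminus S_1)\le\Delta/4\}$. As $\gamma\to0$, in probability,*
$$\gamma\log T\to\frac{\Delta^2}{16}\quad\text{for PnP-PSGLA},\qquad \gamma\log T\to(2-\tau)\frac{\Delta^2}{16}\quad\text{for PnP-ULA}.$$
*The Gibbs sampler started from $\pi(\cdot\,|\,S_1)$ needs at least $e^{(\Delta^2/8-o(1))/\gamma}$ steps to leave $S_1$, with probability tending to one.*

Theorem 3 is proved in Appendix B.2. With the same denoiser, $T_{\rm ULA}=T_{\rm PSGLA}^{\,2-\tau+o(1)}$, so the acceleration becomes quadratic as $\tau\to0$. PnP-PSGLA is even faster than the exact Gibbs sampler. The case $\tau=1$ shows that the gain comes from applying the denoiser in full.

A chain that crosses barriers faster than the Gibbs sampler cannot follow it on that time scale. The next theorem shows the effect on the invariant law of $(X_n)$, which exists and is unique. Let $m_i(\gamma,w)$ be the mass that this law gives to $\{\mathrm{dist}(\cdot,S_i)\le\Delta_0/3\}$.

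**Theorem 4.** *Under Assumption 2, suppose that the distances $\Delta_{ij}$, $i<j$, are distinct. There are numbers $a_i(\gamma)>0$, which do not depend on $w$, such that for every $w$, as $\gamma\to0$,*
$$m_i(\gamma,w)=(1+o(1))\,\frac{a_i(\gamma)\sqrt{w_i}}{\sum_ja_j(\gamma)\sqrt{w_j}}.$$
*If $p_i=\delta_{x_i}$ for all $i$ and $f$ is quadratic, one can take $a_i=e^{-f(x_i)/2}$.*

Theorem 4 is proved in Appendix B.3. The true posterior masses are proportional to $w_i\int e^{-f}dp_i$. Comparing the two expressions gives the following.

**Corollary 1.** *Fix $f$ and $p_1,\dots,p_K$ as in Theorem 4. There is at most one weight vector $w$ for which the invariant law of PnP-PSGLA converges weakly to $\pi$ as $\gamma\to0$. If the $p_i$ are Dirac masses and $f$ is quadratic, the limit is the law proportional to $\sum_i\sqrt{\pi(\{x_i\})}\,\delta_{x_i}$.*

For example, with two atoms, a mode of posterior probability $1\%$ is visited about $9\%$ of the time.

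*Sketch of the proof of Theorem 4.* Between transitions, the chain equilibrates inside each mode. A transition is a single jump across the surface where the denoiser is undecided between two modes. Changing the weights moves this surface by $O(\gamma)$. Because the noise has variance $2\gamma$, this multiplies the two opposite fluxes by $(w_j/w_i)^{\pm1/4}$. Balancing the fluxes gives the square root.

## 4 Related Works

For an explicit regularizer, PSGLA is analysed in [8, 9] in the convex case and in [3] in the weakly convex case. Difference-of-convex regularizers are treated in [10]. PnP-ULA and its stability are studied in [2, 4], with a step-size that is small relative to the noise variance.

Chains that alternate noising and denoising appear in [11, 12]. The half-denoising scheme of [13] is close in spirit to (1), and is analysed there for one step with a smooth density, and for Gaussians. Gibbs-type methods such as [14] implement a conditional draw by running a whole reverse diffusion.

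On manifolds, small-noise expansions of the score and the denoiser are given in [5, 15], including the $O(\gamma)$ accuracy of one denoising step. The authors of [5] also observed that recovering the support tolerates larger score errors than recovering the density. Gaussian suprema are used in [16] to remove the ambient dimension for diffusion models, which need all noise levels. Riemannian samplers such as [17] need the manifold explicitly.

Our exit-time arguments follow Freidlin–Wentzell theory [18]. The general theory does not apply directly, because $D$ depends on $\gamma$ and becomes discontinuous in the limit. It also does not give the constant-order factors of Theorem 4.

## 5 Conclusion

PnP-PSGLA samples the true posterior on a connected manifold, at a cost that does not depend on the ambient dimension. It crosses between separated modes exponentially faster than small-step PnP-ULA, but gives them the wrong masses. Its visit frequencies should therefore not be read as posterior probabilities of well-separated explanations.

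The results have limits. The power of $k$ in Theorem 2 is not optimized, and manifolds with boundary are not covered. The error $\mathcal E_n$ is measured along the chain, whose inputs are noisier than the training data. Theorems 3 and 4 are asymptotic, and the factors $a_i(\gamma)$ are made explicit only for atoms.

## Appendix

Appendix A proves the results of Section 2 and Appendix B those of Section 3. The two parts are independent and their notations are local.

## A Proofs of Section 2

### A.1 Technical lemmas

The first lemma is a form of a classical inequality [19].

**Lemma 1.** *Let $P,Q$ be two laws of $(x_0,\dots,x_n)$ with the same initial law. Let $P_j,Q_j$ be the conditional laws of $x_j$ given the past, and $h=\mathbb E_P\sum_{j=1}^n\mathsf H^2(P_j,Q_j)$. Then $\mathsf{TV}(P,Q)\le8\sqrt h$.*

*Proof.* We may assume $h\le1$. Let $\lambda_j$ be the density of the absolutely continuous part of $Q$ with respect to $P$ up to time $j$. Let $N=n\wedge\inf\{j:\lambda_j>4\}$. We have
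$$\mathbb E_P\big[\sqrt{\lambda_j}\mid\text{past}\big]=\sqrt{\lambda_{j-1}}\,\big(1-\mathsf H^2(P_j,Q_j)\big),$$
so $\mathbb E_P\sqrt{\lambda_N}\ge1-2h$. Since $\mathbb E_P\lambda_N\le1$, we get $\mathbb E_P(1-\sqrt{\lambda_N})^2\le4h$, and hence $P[N<n]\le4h$. Finally,
$$\mathsf{TV}(P,Q)=\mathbb E_P(1-\lambda_n)_+\le4h+2\,\mathbb E_P|1-\sqrt{\lambda_N}|\le8\sqrt h.\qquad\square$$

**Lemma 2.** *Let $\Psi$ be an $a$-Lipschitz map from the unit ball of $\mathbb R^k$ to $\mathbb R^d$ with $\Psi(0)=0$, and $Z\sim\mathcal N(0,I_d)$. Then $\mathbb P[\sup_u|\langle Z,\Psi(u)\rangle|>a(\sqrt k+t)]\le2e^{-t^2/2}$.*

*Proof.* The Sudakov–Fernique comparison with $a\langle\xi,u\rangle$, $\xi\sim\mathcal N(0,I_k)$, gives $\mathbb E\sup_u\pm\langle Z,\Psi(u)\rangle\le a\sqrt k$. Each of the two suprema is $a$-Lipschitz in $Z$, so Gaussian concentration applies. $\square$

Let $\varphi$ be the standard Gaussian density on $\mathbb R^k$.

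**Lemma 3.** *Let $\|H\|_\infty\le1$, $F=\log(\varphi*e^H)$ and $F_1=\varphi*H$. For $0\le j\le3$, everywhere and in Hilbert–Schmidt norm,*
$$\|\nabla^jF\|+\|\nabla^jF_1\|\le C\|H\|_\infty,\qquad\|\nabla^j(F-F_1)\|\le C\|H\|_\infty^2.$$

*Proof.* Bessel's inequality for Hermite polynomials gives $\|\nabla^j(\varphi*h)\|\le\sqrt{j!}\,\|h\|_\infty$ for bounded $h$. Write $F=\log(1+F_1+\varphi*h)$ with $h=e^H-1-H$, so that $\|h\|_\infty\le\|H\|_\infty^2$. The argument of the logarithm is at least $1/e$. The chain rule concludes, because the Hilbert–Schmidt norm is multiplicative under tensor products. $\square$

### A.2 The denoising posterior in a chart

Set $\sigma=\sqrt\gamma$, $R=10\sqrt\kappa$ and $\rho=100R$. By choosing $c$ small in (3), we can make $\sigma R^4$ and $\sigma LR^2$ as small as needed. Note that $\gamma\le\delta$.

Fix $x\in M$. Let $P_x$ be the projection on $T_x\simeq\mathbb R^k$, and write $a^\parallel=P_xa$ and $a^\perp=a-a^\parallel$. Put $\psi(u)=\Phi_x(\sigma u)/\sigma$, so that
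$$\|\nabla^2\psi\|_{op}\le\sigma,\qquad\|\nabla\psi(u)\|_{op}\le\sigma|u|,\qquad|\psi(u)|\le\sigma|u|^2/2.$$
Define $\Gamma(u)=x+\sigma(u+\psi(u))$ for $|u|\le\rho$, and $\Gamma(u)=x$ otherwise.

We treat two cases together, with $c_1$ a small universal constant.

- **Case (P), for PnP-PSGLA.** Here $U=g$ and $s=\sqrt2$. The vector $b\in\mathbb R^d$ satisfies $|b^\parallel|\le1$ and $\beta:=\sigma|b^\perp|\le c_1/\kappa^2$.
- **Case (G), for the Gibbs sampler.** Here $U=f+g$, $s=1$, $b=0$ and $\beta=0$.

Let $Y=x+\sigma(b+sZ)$, and let $\nu_Y$ be the law proportional to $e^{-|Y-\cdot|^2/2\gamma-U}\mathrm{vol}_M$. Put
$$m=b^\parallel-\sigma\nabla U(x)^\parallel,\qquad z=m+sZ^\parallel.$$
For $|u|>\rho$ let $H(u)=0$. For $|u|\le\rho$ let $H(u)=s\langle Z^\perp,\psi(u)\rangle+\bar H(u)$, where
$$\bar H(u)=\langle b^\perp,\psi(u)\rangle-\tfrac12|\psi(u)|^2-\big[U(\Gamma(u))-U(x)-\sigma\langle\nabla U(x),u\rangle\big]+\tfrac12\log\det\big(I+\nabla\psi(u)^T\nabla\psi(u)\big).$$
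The function $H$ depends only on $Z^\perp$, so it is independent of $z$. With $F=\log(\varphi*e^H)$, consider the probability density
$$q(u)=\varphi(u-z)\,e^{H(u)-F(z)}.$$
Its mean is $\Theta(z):=z+\nabla F(z)$. Finally let
$$\bar\eta=\gamma R^2(R^2+L^2)+\beta R^2,\qquad\eta=\sigma R^3+\bar\eta,\qquad\delta_b=\delta+\beta\kappa^2.$$
Since $R^2\bar\eta\le C\delta_b$ and $\gamma R^8\le C\delta$, we have
$$R^2\eta^2+R\bar\eta\le C\delta_b.\tag{4}$$

**Lemma 4.** *There is an event $A$, depending only on $Z^\perp$, with $\mathbb P[A^c]\le\gamma^2$, such that:*

*(i) $\|H\|_\infty\le C\eta$ on $A$, and $\|\mathbb E[H\mid A]\|_\infty\le C\bar\eta$.*

*(ii) On $A'=A\cap\{|Z^\parallel|\le R\}$, which has probability at least $1-2\gamma^2$, we have $\mathsf{TV}(\nu_Y,\Gamma\#q)\le C\gamma^4$.*

*(iii) In case (P), on $A'$, the point $x'=\Gamma(\Theta(z))$ and the offset $\omega=D(Y)-x'$ satisfy $|\omega|\le\gamma k$ and $|P_{x'}\omega|\le C\sigma\delta$.*

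*Proof.* Let $A$ be the event on which
$$\sup_{|u|\le\rho}|\langle Z^\perp,\psi(u)\rangle|\le\sigma\rho^2R,\qquad\sup_{0<|u|<1}\frac{|\langle Z^\perp,\Phi_x(u)\rangle|}{|u|}\le2R,\qquad\sup_{a\in M}\frac{|\langle Z^\perp,a-x\rangle|}{\max(1,|a-x|)}\le\frac1{20\sigma}.$$
On the unit ball, $u\mapsto\psi(\rho u)$ is $\sigma\rho^2$-Lipschitz and $u\mapsto\Phi_x(u)/|u|$ is $2$-Lipschitz. By Lemma 2, each of the first two conditions fails with probability at most $2e^{-40\kappa}\le\gamma^2/3$. The same bound holds for $\mathbb P[|Z^\parallel|>R]$.

For the third condition, take a maximal $\frac12$-separated set $\{a_j\}\subset M$. The sets $M\cap B(a_j,\frac14)$ are disjoint, and each contains a graph over a $k$-dimensional ball of radius $\frac15$. So there are at most $(3\sqrt k)^k\,\mathrm{vol}(M)$ points.

Let $t=1/(100\sigma)$. For each $j$, outside an event of probability $4e^{-t^2/2}$, we have $|\langle Z^\perp,a_j-x\rangle|\le t|a_j-x|$ and, by Lemma 2, $|\langle Z^\perp,a-a_j\rangle|\le2(\sqrt k+t)$ for all $a\in M\cap B(a_j,1)$. These bounds imply the third condition. By (3), the union of the exceptional events has probability at most $\gamma^2/3$.

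(i) The four terms of $\bar H$ are $O(\beta R^2)$, $O(\gamma R^4)$, $O(\gamma L^2R^2)$ and $O(\gamma kR^2)$. Hence $|\bar H|\le C\bar\eta$, and $|H|\le C\eta$ on $A$. The event $A$ is invariant under $Z^\perp\mapsto-Z^\perp$, so $\mathbb E[H(u)\mid A]=\bar H(u)$ for $|u|\le\rho$.

(ii) Write points of $M$ as $x+\sigma v$. Then $\nu_Y$ is proportional to $\sigma^{-k}e^{W}\mathrm{vol}_M$, where
$$W=\langle b+sZ,v\rangle-\tfrac12|v|^2-U(x+\sigma v)+U(x).$$
On the core $\mathcal C=\Gamma(\{|u|\le\rho\})$, in the coordinate $u$, this measure is exactly
$$(2\pi)^{k/2}e^{|z|^2/2}\,\varphi(u-z)\,e^{H(u)}\,du.$$
On $A'$ we have $|z|\le2R$, so the mass of the core is at least $\frac12$.

Outside the core, $|v|\ge\rho$, and the following four bounds hold on $A'$.

- We have $|\langle b^\parallel+sZ^\parallel,v\rangle|\le2R|v|\le|v|^2/50$.
- Assumption 1(i) gives $|v^\perp|\le\sigma|v|^2$ on all of $M$, so $|\langle b^\perp,v\rangle|\le\beta|v|^2$.
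- We have $|U(x+\sigma v)-U(x)|\le2\sigma L|v|+\gamma L^2|v|^2\le|v|^2/50$.
- We have $s|\langle Z^\perp,v\rangle|\le|v|^2/14$. This follows from the second condition of $A$ if $\sigma|v|<1$, and from the third otherwise.

Thus $W\le-|v|^2/4$ outside the core. The Jacobian of the chart is at most $2^{k/2}$, so by (3),
$$\sigma^{-k}\int_{M\setminus\mathcal C}(1+|v|)e^W\,d\mathrm{vol}\le C\,2^{k/2}\int_{|u|>\rho}e^{-|u|^2/5}du+C\sigma^{-k}\,\mathrm{vol}(M)\,e^{-1/(5\gamma)}\le\gamma^4.\tag{5}$$
The Gaussian tail bound also gives $\int_{|u|>\rho}(1+|u|)\,q\le\gamma^4$. Let $\tilde q$ be $q$ conditioned on $|u|\le\rho$. Since $\nu_Y(\cdot\mid\mathcal C)=\Gamma\#\tilde q$, point (ii) follows.

(iii) Let $\tilde u$ be the mean of $\tilde q$. The two tail bounds give $|\tilde u-\Theta(z)|\le C\rho\gamma^4$ and $D(Y)=\int\Gamma\,d\tilde q+O(\gamma^4)$. Therefore
$$\omega=\sigma\Big(\int\psi\,d\tilde q-\psi(\tilde u)\Big)+O(\gamma^4).$$
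The first term lies in $T_x^\perp$. By Taylor's formula, and since $\|H\|_\infty$ is small, its norm is at most $\frac\gamma2\int|u-z|^2d\tilde q\le\frac34\gamma k$. This gives $|\omega|\le\gamma k$.

Since $|\Theta(z)|\le3R$, the space $T_{x'}$ is the graph over $T_x$ of a linear map of norm at most $3\sigma R$. Hence $|P_{x'}\omega|\le3\sigma R\gamma k+C\gamma^4\le C\sigma\delta$. $\square$

### A.3 Comparison of one step

In case (P), let $x'=\Gamma(\Theta(z))$ on $A$, and $x'=x$ on $A^c$. In case (G), let $x'\sim\nu_Y$, which is one Gibbs step from $x$.

**Lemma 5.** *In both cases, $\mathsf H\big(\mathrm{Law}(x'),\,\Gamma\#\mathcal N(m,2I_k)\big)\le C\delta_b$.*

*Proof.* Let $\varphi_m$ be the density of $\mathcal N(m,2I_k)$ and $F_1=\varphi*H$. Events of probability $O(\gamma^2)$ cost $O(\gamma)$ in Hellinger distance, so we may condition on $A$.

*Case (G).* By Lemma 4(ii), it suffices to compare $\mathbb E[q\mid A]$ with $\varphi_m$. For fixed $u$ and $z$, Lemma 3 gives $e^{H(u)-F(z)}=1+H(u)-F_1(z)+O(\eta^2)$. By Lemma 4(i), its average over $Z^\perp$ given $A$ is $1+O(\bar\eta+\eta^2)$. Integrating over $z\sim\mathcal N(m,I_k)$ yields $\mathbb E[q(u)\mid A]=\varphi_m(u)(1+O(\delta_b))$ for all $u$.

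*Case (P).* Now $z$ has density $\varphi_m$. Fix $Z^\perp$ in $A$. By Lemma 3, $\|\nabla^2F\|\le\frac12$, so $\Theta$ is a diffeomorphism of $\mathbb R^k$. Let $|u-m|\le2R$ and $\zeta=\Theta^{-1}(u)=u-\nabla F(\zeta)$. The density of $\Theta(z)$ at $u$ is $\varphi_m(u)e^{\xi(u)}$, where
$$\xi(u)=\tfrac12\langle u-m,\nabla F(\zeta)\rangle-\tfrac14|\nabla F(\zeta)|^2-\log\det\big(I+\nabla^2F(\zeta)\big).$$
We use Lemma 3, the bound $|\zeta-u|\le C\eta$, and the estimates $\log\det(I+B)=\operatorname{tr}B+O(\|B\|_{HS}^2)$ and $|\operatorname{tr}B|\le\sqrt k\|B\|_{HS}$. They allow us to replace $\zeta$ by $u$ and $F$ by $F_1$:
$$\xi(u)=\xi_1(u)+O(R\eta^2),\qquad\xi_1(u)=\tfrac12\langle u-m,\nabla F_1(u)\rangle-\Delta F_1(u).$$
The term $\xi_1(u)$ is linear in $H$ and bounded by $CR\|H\|_\infty$. Hence $e^{\xi}=1+\xi_1+O(R^2\eta^2)$, and $\mathbb E[\xi_1\mid A]=O(R\bar\eta)$ by Lemma 4(i).

By (4), the density of $\Theta(z)$ given $A$ is therefore $\varphi_m(u)(1+O(\delta_b))$ on the ball $|u-m|\le2R$. Both laws give mass at most $\mathbb P[|Z^\parallel|>R]\le\gamma^2$ to its complement.

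In both cases we conclude by pushing forward under $\Gamma$. $\square$

### A.4 Proof of Theorem 1

We construct points $x_j\in M$ and declare some times *regular*. Time $0$ is regular, with $x_0=X_0$, $\omega_0=e_0=0$ and $\epsilon_0=0$. At every regular time we will have
$$X_j=x_j+\omega_j+e_j,\qquad|\omega_j|\le\gamma k,\qquad|P_{x_j}\omega_j|\le C\sigma\delta,\qquad\epsilon_j\le c_2,\tag{6}$$
for a small universal constant $c_2$.

Let $j$ be regular. Then $Y_{j+1}=x_j+\sigma(b+\sqrt2Z_{j+1})$ with
$$b=\big(\omega_j+e_j-\gamma\nabla f(X_j)\big)/\sigma.$$
By definition of $\epsilon_j$, we have $|e_j|\le\epsilon_j/(\kappa(\kappa+L))$. A point of $M$ nearest to $x_j+\omega_j$ is within $2\gamma k$ of $x_j$. So the two tangent projections differ by $O(\gamma k)$, and $|P_{x_j}e_j|\le C\sigma\epsilon_j$. Also $|\nabla f(X_j)-\nabla f(x_j)|\le L^2(\gamma k+|e_j|)$.

Let $m_\star=-\sigma P_{x_j}\nabla(f+g)(x_j)$, which is the value of $m$ in case (G). The previous bounds give
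$$|m-m_\star|\le C(\delta+\epsilon_j),\qquad\beta\kappa^2\le C\kappa^2\big(\gamma(k+L)+|e_j|\big)\le C(\delta+\epsilon_j),\qquad|b^\parallel|\le1.$$
So case (P) applies at $x=x_j$ if $c$ and $c_2$ are small.

We set $x_{j+1}=x'$ and $\omega_{j+1}=D(Y_{j+1})-x_{j+1}$. We declare $j+1$ regular if $A'$ holds and $\epsilon_{j+1}\le c_2$. Then (6) holds at $j+1$ by Lemma 4(iii). From the first non-regular time on, $(x_j)$ continues as a Gibbs sampler with fresh randomness.

We now apply Lemma 5 in both cases, together with $\mathsf H(\mathcal N(m,2I),\mathcal N(m_\star,2I))\le|m-m_\star|$. Given the whole past, the law of $x_{j+1}$ is within squared Hellinger distance $C(\delta^2+\epsilon_j^2)$ of one Gibbs step from $x_j$. By convexity of $\mathsf H^2$, this bound remains true in expectation when we condition only on $x_0,\dots,x_j$. Lemma 1 gives
$$\mathsf{TV}\big(\mathrm{Law}(x_0,\dots,x_n),\mathrm{Law}(G_0,\dots,G_n)\big)\le C(n\delta^2+\mathcal E_n^2)^{1/2}.$$
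We take a maximal coupling of these two sequences.

Some time $j\le n$ is non-regular with probability at most $2n\gamma^2+\mathcal E_n^2/c_2^2$. When all times are regular and the two sequences agree, $|D(Y_j)-G_j|=|\omega_j|\le\gamma k$ for all $j$. Since we may assume $n\delta^2+\mathcal E_n^2\le1$, the theorem follows. $\square$

### A.5 Proof of Theorem 2

We first recall the $L^2$ contraction of the Gibbs sampler [7], with a proof that covers singular $\pi$. Let $X\sim\pi$ and $Y=X+\sigma Z$. For bounded $u$, let $\mathcal Ku(x)=\mathbb E\,u(x+\sigma Z)$. Bessel's inequality gives $\mathrm{Var}(u(Y)\mid X)\ge\gamma|\nabla\mathcal Ku(X)|^2$. Hence
$$\mathrm{Var}\,u(Y)\ge\gamma\int|\nabla\mathcal Ku|^2d\pi+\mathrm{Var}_\pi(\mathcal Ku)\ge(1+\gamma/C_P)\,\mathrm{Var}_\pi(\mathcal Ku).$$
The Gibbs kernel is $\mathcal K\mathcal K^*$. Its norm on centered functions of $L^2(\pi)$ is therefore at most $(1+\gamma/C_P)^{-1}$.

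By Lemma 5, the law of $G_1$ is within $C\delta$ in total variation of $\mu_1$, the image under $\Gamma$ of $\mathcal N(m_\star,2I_k)$ conditioned on $|u|\le\rho$. The density of $\mu_1$ with respect to $\mathrm{vol}_M$ is at most $\gamma^{-k/2}$, so $\chi^2(\mu_1|\pi)\le e^\Lambda\gamma^{-k/2}$. Thus
$$\mathsf{TV}(\mathrm{Law}(G_n),\pi)\le C\delta+e^{\Lambda/2}\gamma^{-k/4}(1+\gamma/C_P)^{-(n-1)}.$$
Gluing a maximal coupling with the coupling of Theorem 1 proves the bound.

For the complexity, take $n=1+\lceil C_P\gamma^{-1}(\Lambda+k\log\frac1\gamma+2\log\frac2\varepsilon)\rceil$, so that the first term is at most $\varepsilon/2$. Then $C\delta\sqrt n\le\varepsilon/2$ for some $\gamma$ with
$$\gamma^{-1}=\tilde O\big(C_P(\Lambda+k)k^4(k+L)^4\varepsilon^{-2}\big).$$
Since $\mathrm{vol}(M)\le e^\Lambda$, such a $\gamma$ can be chosen to satisfy (3) and $\gamma k\le\varepsilon$ as well. $\square$

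## B Proofs of Section 3

Constants may now depend on $p$, $f$, $d$ and $\tau$, but not on $\gamma$. We write $d_i=\mathrm{dist}(\cdot,S_i)$ and $d_S=\mathrm{dist}(\cdot,S)$.

### B.1 Technical lemmas

Let $\nu_y\propto e^{-|y-x|^2/2\gamma}p(dx)$, and define
$$W(y)=-2\gamma\log\int e^{-|y-x|^2/2\gamma}p(dx),\qquad r(y)=y-D(y),$$
$$v(y)=\int|x-D(y)|^2\,\nu_y(dx),\qquad Q(y)=W(y)-|r(y)|^2.$$
Up to an additive constant, $Q(y)/2\gamma$ is the implicit regularizer of [20] evaluated at $D(y)$. We use three facts.

**(F1)** The Gibbs variational principle gives $W(y')\le\int|y'-x|^2\nu_y(dx)+2\gamma\,\mathsf{KL}(\nu_y|p)$, with equality at $y'=y$. So $Q(y)=v(y)+2\gamma\,\mathsf{KL}(\nu_y|p)\ge v(y)$. Both $W(y')$ and $\int|y'-x|^2\nu_y(dx)$ are at most $Q(y)+|y'-D(y)|^2$.

**(F2)** By compactness, $\inf_{x\in S}p(B(x,t))>0$ for each $t>0$. Hence, uniformly in $y$,
$$d_S(y)^2\le\int|y-x|^2\nu_y(dx)\le W(y)\le d_S(y)^2+o(1)(1+d_S(y)).$$
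In particular $Q\le v+o(1)(1+W)$. For bounded $y$, fixed $t>0$ and small $\gamma$, we also get $\nu_y(|x-y|\ge d_S(y)+t)\le e^{-t^2/4\gamma}$. So if $y_\gamma\to y$, every weak limit of $\nu_{y_\gamma}$ is carried by the points of $S$ nearest to $y$.

**(F3)** We have $v=\gamma\operatorname{div}D$, and $D$ is bounded. Gaussian integration by parts gives $\mathbb E\,v(a+\sqrt{2\tau\gamma}Z)\le C\sqrt\gamma$, uniformly in $a\in\mathbb R^d$.

Both algorithms have the form
$$Y_{n+1}=D(Y_n)+(1-\tau)r(Y_n)+\gamma\,b(Y_n)+\sqrt{2\tau\gamma}\,Z_{n+1},\qquad|b|\le C(1+|r|).\tag{7}$$
PnP-PSGLA is the case $\tau=1$, $b=-\nabla f\circ D$. Put
$$I_\tau=\frac{2-\tau}{4},\qquad\Psi_n=Q(Y_n)+|Y_{n+1}-D(Y_n)|^2.$$
By (F1), $W(Y_{n+1})\le\Psi_n$.

**Lemma 6.** *Let $0<\lambda<I_\tau$. Uniformly in $y$ and $n$, we have $\mathbb E_y\,e^{\lambda\Psi_n/\gamma}\le e^{(\lambda W(y)+o(1))/\gamma}$. Under an invariant law, $\mathbb E\,e^{\lambda\Psi_n/\gamma}\le e^{o(1)/\gamma}$.*

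*Proof.* Fix $\lambda'\in(\lambda,I_\tau)$, so that $1-4\lambda'\tau>(1-\tau)^2$. For $a\in\mathbb R^d$,
$$\mathbb E\,e^{\lambda'|a+\sqrt{2\tau\gamma}Z|^2/\gamma}=(1-4\lambda'\tau)^{-d/2}\exp\frac{\lambda'|a|^2}{\gamma(1-4\lambda'\tau)}.$$
For $a=(1-\tau)r+\gamma b$, we have $|a|^2\le((1-\tau)^2+C\gamma)|r|^2+C\gamma$. So there is $\theta\in(0,1)$ such that, for small $\gamma$,
$$\mathbb E\big[e^{\lambda'\Psi_n/\gamma}\mid Y_n\big]^{\lambda/\lambda'}\le C\,\mathcal V(Y_n),\qquad\mathcal V:=e^{\lambda(Q+\theta|r|^2)/\gamma}\le e^{\lambda W/\gamma}.\tag{8}$$
By Jensen's inequality, also $\mathbb E[e^{\lambda\Psi_n/\gamma}\mid Y_n]\le C\mathcal V(Y_n)$.

Fix $\theta'\in(\theta,1)$ and $\eta>0$. We bound $\mathbb E[\mathcal V(Y_{n+1})\mid Y_n]$ by splitting on the value of $v(Y_{n+1})$.

On $\{v(Y_{n+1})>\eta\}$ we use $\mathcal V(Y_{n+1})\le e^{\lambda\Psi_n/\gamma}$. By Hölder's inequality, (8) and (F3), this event contributes $o(1)\mathcal V(Y_n)$.

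On the complement, (F2) gives, at the point $Y_{n+1}$,
$$Q+\theta|r|^2=\theta W+(1-\theta)Q\le\theta'\Psi_n+2\eta\le\max\Big(\Psi_n-\eta,\ \frac{3\eta}{1-\theta'}\Big).$$

Together these give $\mathbb E[\mathcal V(Y_{n+1})\mid Y_n]\le\frac12\mathcal V(Y_n)+e^{C\eta/\gamma}$ for small $\gamma$, with $C$ independent of $\eta$. Thus $\mathbb E_y\mathcal V(Y_n)\le\mathcal V(y)+2e^{C\eta/\gamma}$, and $\mathcal V$ has integral at most $2e^{C\eta/\gamma}$ under any invariant law. Since $\eta$ is arbitrary, the lemma follows from (8). $\square$

**Lemma 7.** *Let $\eta>0$ and $B<\infty$. For every small enough $\rho>0$, there are integers $N,N'$ such that, for small $\gamma$:*

*(i) $\mathbb P_y[d_S(Y_N)\le\rho]\ge\frac12$ whenever $W(y)\le B$. For PnP-PSGLA this holds for all $y$.*

*(ii) If $d_i(y)\le\rho$ and $a\in S_i$, the law of $Y_{N'}$ started from $y$ has density at least $e^{-\eta/\gamma}$ on $B(a,\rho)$.*

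*Proof.* (i) By (F3), with probability $1-o(1)$, both $v(Y_j)$ and $\sqrt\gamma|Z_j|$ are at most $\gamma^{1/4}$ for $1\le j\le N$. On this event, (F1) and (F2) give $W(Y_1)\le B+o(1)$ and $W(Y_{j+1})\le(1-\tau)^2W(Y_j)+o(1)$ for $j\ge1$. It suffices to take $N$ large. For PnP-PSGLA, $W(Y_1)$ is bounded on this event for every $y$, because $D$ is bounded.

(ii) Let $\rho\le1/N'$. If $d_i(y)\le\rho$, then $|r(y)|\le2\rho$, so the mean of the next iterate is within $3\rho$ of $y$. Choose $a_0,\dots,a_{N'}=a$ in $S_i$ with $|y-a_0|\le\rho$ and $|a_{j+1}-a_j|\le\ell_0/N'$. From any point within $\rho$ of $a_j$, the transition density on $B(a_{j+1},\rho)$ is at least $\exp(-(\ell_0+5)^2/(4\tau\gamma N'^2))$. The total exponent is $O(1/N')/\gamma$, and the volumes of the balls do not depend on $\gamma$. We conclude by taking $N'$ large. $\square$

Neither lemma uses $K\ge2$, so both also apply to the chain built from a single $p_i$.

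### B.2 Proof of Theorem 3

Let $I=I_\tau\Delta^2/4$.

**Lower bound.** Fix $t<\Delta^2/4$ and $\eta>0$. By Lemma 6 and a union bound, with probability $1-o(1)$ we have $\Psi_n\le t$ for all $n\le e^{(I_\tau t-\eta)/\gamma}$. On this event we show by induction that $d_1(Y_n)\le\sqrt t$.

If this holds at time $n$, then $\nu_{Y_n}(S_1)=1-o(1)$ by (F2). By (F1), $d_1(Y_{n+1})^2\le\Psi_n/\nu_{Y_n}(S_1)<\Delta^2/4$. Hence $d_1(Y_{n+1})=d_S(Y_{n+1})\le\sqrt{\Psi_n}\le\sqrt t$. Therefore $\gamma\log T\ge I-o(1)$ in probability.

**Upper bound.** Choose $a\in S_1$ and a unit vector $u$ with $a+\Delta u\in S\setminus S_1$. The unique point of $S$ nearest to $a+tu$ is $a$ if $0\le t<\Delta/2$, and $a+\Delta u$ if $\Delta/2<t\le\Delta$.

Take $t_\star$ slightly above $\Delta/2$, with $(1-\tau)t_\star<\Delta/2$. Set $t_0=0$ and $t_j=(1-\tau)^{J-j}t_\star$ for $1\le j\le J$. Then continue with $\Delta-t_{j+1}=(1-\tau)(\Delta-t_j)$ until $\Delta-t_j\le\Delta/8$.

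By (7) and (F2), a chain started near $a$ follows small enough balls around the points $a+t_ju$ with probability at least $e^{-(\mathcal A+\eta)/\gamma}$, where
$$\mathcal A=\frac1{4\tau}\sum_{j=0}^{J-1}\big(t_{j+1}-(1-\tau)t_j\big)^2\le\frac{t_1^2}{4\tau}+\frac{1-(1-\tau)^2}{4\tau}\,t_\star^2.$$
The right-hand side tends to $I$ as $J\to\infty$ and $t_\star\to\Delta/2$.

We combine this with Lemma 7. For every $\eta>0$, from any $y$ with $W(y)\le\Delta^2$, the chain comes within $\Delta/4$ of $S\setminus S_1$ in a bounded number of steps with probability at least $e^{-(I+\eta)/\gamma}$. For small $\eta$, Lemma 6 shows that $W(Y_n)\le\Delta^2$ for all $n\le e^{(I+2\eta)/\gamma}$, with probability $1-o(1)$. Repeated attempts then give $\mathbb P[T\le e^{(I+2\eta)/\gamma}]\to1$.

**The Gibbs sampler.** Let $h_1$ and $h_2$ be the densities of $\pi|_{S_1}$ and $\pi|_{S\setminus S_1}$ convolved with $\mathcal N(0,\gamma I_d)$. At stationarity,
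$$\mathbb P[G_0\in S_1,\ G_1\notin S_1]=\int\frac{h_1h_2}{h_1+h_2}\le\int_{d_1\ge\Delta/2}h_1+\int_{d_1<\Delta/2}h_2\le\mathbb P\big[\sqrt\gamma|Z|\ge\Delta/2\big].$$
The last probability is $e^{-(\Delta^2/8+o(1))/\gamma}$, and a union bound concludes. $\square$

### B.3 Proof of Theorem 4

Here $\tau=1$. The chain $(Y_n)$ has Gaussian transitions with bounded means. It therefore satisfies Doeblin's condition and has a unique invariant law $\mu$. The invariant law of $(X_n)$ is $D\#\mu$.

The *pure chain* $i$ is PnP-PSGLA with prior $p_i$. We denote its objects by $D_i$, $W_i$ and $\mu_i$. They do not depend on $w$. Define
$$\ell_{ij}=\frac{W_i-W_j}{2\gamma},\qquad J_{ij}=\mu_i(\ell_{ij}>0),\qquad\bar m_i=\mu(d_i\le\Delta_0/8).$$
Then
$$J_{ij}=e^{-(\Delta_{ij}^2/16+o(1))/\gamma}.\tag{9}$$
Indeed, $\ell_{ij}>0$ forces $W_i\ge\Delta_{ij}^2/4$, so the upper bound follows from Lemma 6. For the lower bound, use Lemma 7 to approach a point of $S_i$ closest to $S_j$, then make one jump just beyond the midpoint.

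**Step 1: equilibrium inside the modes.** We show that, for some $c_0>0$ and uniformly over Borel sets $B$,
$$\mu(B)=\sum_i\bar m_i\,\mu_i(B)+O(e^{-c_0/\gamma}),\qquad\mu_i(d_i>\Delta_0/8)=O(e^{-c_0/\gamma}).\tag{10}$$
The second bound follows from Lemma 6, and so does $\mu(d_S>\Delta_0/8)\le e^{-c/\gamma}$.

On $\{d_i\le\Delta_0/4\}$, (F2) gives $|D-D_i|\le e^{-c/\gamma}$. So the transitions of the full and pure chains differ there by at most $e^{-c/\gamma}$ in total variation, after decreasing $c$. By Lemma 6, a pure chain started in $\{d_i\le\Delta_0/8\}$ is outside $\{d_i\le\Delta_0/4\}$ at any given time with probability at most $e^{-c/\gamma}$.

The two chains can thus be coupled for $\lceil e^{c/2\gamma}\rceil$ steps with failure probability $O(e^{-c/2\gamma})$. By Lemma 7, a fixed power of the pure kernel satisfies Doeblin's condition with constant $e^{-c/4\gamma}$. So at the end of this period the pure chain is super-exponentially close to $\mu_i$. The invariance of $\mu$ gives (10).

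**Choice of a cut.** Fix an edge $\{i,j\}$ of the minimum spanning tree for the distances $\Delta_{ll'}$. Removing it splits $S$ into $S^-\supset S_i$ and $S^+\supset S_j$. The distance $\Delta:=\mathrm{dist}(S^-,S^+)$ equals $\Delta_{ij}$, and every other pair of modes across the cut is strictly farther apart. Put
$$d^\pm=\mathrm{dist}(\cdot,S^\pm),\qquad\ell(y)=\log\frac{\nu_y(S^+)}{\nu_y(S^-)},\qquad s=\log\frac{w_j}{w_i}.$$
Fix small $\rho,\varepsilon>0$, and let $|t|\le1$. We call a quantity *negligible* if it is $O(e^{-(\Delta^2/16+c)/\gamma})$ for some $c>0$, which may depend on $\rho$ and $\varepsilon$.

**Step 2: transitions are single jumps.** We claim that the stationary probabilities
$$\mathbb P_\mu\big[d_S(Y_0)>\rho,\ \ell(Y_0)\le-\varepsilon,\ \ell(Y_1)>t\big]\quad\text{and}\quad\mathbb P_{\mu_i}\big[d_i(Y_0)>\rho,\ \ell_{ij}(Y_1)>0\big]\tag{11}$$
are negligible, the second being for the pure chain.

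By Lemma 6, $\mathbb E\exp\big(\lambda(W(Y_0)+2\gamma|Z_1|^2)/\gamma\big)\le e^{o(1)/\gamma}$ for every $\lambda<\frac14$. So it suffices to show that, for small $\gamma$, the first event implies $W(Y_0)+2\gamma|Z_1|^2\ge\Delta^2/4+c$.

Suppose not. Along a sequence $\gamma\to0$, we then obtain limits $y$ of $Y_0$, $y'$ of $Y_1$ and $\nu$ of $\nu_{Y_0}$. Let $x$ be the mean of $\nu$ and $\alpha=\nu(S^+)$. By (F2), $\nu$ is carried by the points of $S$ nearest to $y$, and
$$d_S(y)\ge\rho,\qquad\alpha<\tfrac12,\qquad d^+(y')\le d^-(y'),\qquad d_S(y)^2+|y'-x|^2\le\Delta^2/4.$$
Since $d^-+d^+\ge\Delta$, the third relation gives $d^-(y')\ge\Delta/2$.

- Suppose $\alpha>0$. Then $d^-(y)=d^+(y)=d_S(y)\ge\Delta/2$. The last relation forces equality and $y'=x$. So $y$ is the midpoint of a pair $a^\pm\in S^\pm$ at distance $\Delta$, and these are its only nearest points. Then $y'=(1-\alpha)a^-+\alpha a^+$, which gives $d^-(y')<\Delta/2$, a contradiction.
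- Suppose $\alpha=0$. Then
$$\frac{\Delta^2}4\le\int|y'-a|^2\nu(da)=|y'-x|^2+d_S(y)^2-|y-x|^2\le\frac{\Delta^2}4-|y-x|^2.$$
So $y=x$, and every $a\in\operatorname{supp}\nu$ is at distance $\Delta/2$ from $y'$. Some $a^+\in S^+$ is within $\Delta/2$ of $y'$, and $|a-a^+|\ge\Delta$ forces $a=2y'-a^+$. Hence $\nu$ is a Dirac mass and $y=x\in S$, a contradiction.

For the pure chain we argue in the same way with $S_i$ and $S_j$ in place of $S^-$ and $S^+$. Only the second case occurs.

**Step 3: effect of the weights on one jump.** Let $d_l(y)\le\rho$ with $S_l\subset S^-$, and let $\mathbb P_y^i$ refer to the pure chain $i$. We claim that $\mathbb P_y[\ell(Y_1)>t]$ is negligible if $l\ne i$. If $l=i$, we claim that it is at most $e^{-(\Delta^2/16-C\rho)/\gamma}$ and that, uniformly in $y$,
$$\mathbb P_y[\ell(Y_1)>t]=\big(1+O(\sqrt\rho)\big)\,e^{(s-t)/4}\,\mathbb P^i_y[\ell_{ij}(Y_1)>0]+\text{negligible}.\tag{12}$$

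Let $\bar x=D_l(y)-\gamma\nabla f(D_l(y))$, so that $d_l(\bar x)\le4\rho$, and let $\mathcal B=B(\bar x,\Delta/2+\rho)$. The event $Y_1\notin\mathcal B$ has negligible probability. The means of the full and pure transitions differ by $O(e^{-c/\gamma})$, so on $\mathcal B$ their densities have ratio $1+o(1)$. We may thus take $Y_1\sim\mathcal N(\bar x,2\gamma I_d)$.

Let $t_0=|s|+3$. Call $y'\in\mathcal B$ *relevant* if $\ell(y')\ge-t_0$, or if $l=i$ and $\ell_{ij}(y')\ge-t_0$. By (F2), a relevant point satisfies $d_l(y')\le\Delta/2+5\rho$ and $d^+(y')\le\Delta/2+6\rho$. For small $\rho$, the choice of the cut then implies that $l=i$, that $d_j(y')\le\Delta/2+6\rho$, and that all other modes are farther than $\Delta/2+7\rho$ from $y'$. At relevant points we therefore have
$$\ell(y')=\ell_{ij}(y')+s+o(1),\qquad|y'-\bar x|=\Delta/2+O(\rho).$$
This proves the first two claims.

Let $y'$ be relevant, and let $a\in S_i$ and $a'\in S_j$ be within $\Delta/2+7\rho$ of $y'$. Since $|a-a'|\ge\Delta$, the parallelogram identity gives $|a+a'-2y'|^2=O(\rho)$. One such $a$ is within $4\rho$ of $\bar x$. So all such points satisfy $a=\bar x+O(\sqrt\rho)$ and $a'=2y'-\bar x+O(\sqrt\rho)$. By (F2),
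$$\gamma\nabla\ell_{ij}(y')=D_j(y')-D_i(y')=2(y'-\bar x)+O(\sqrt\rho).$$

Now follow a ray from $\bar x$ inside $\mathcal B$. The function $\ell_{ij}$ starts below $-t_0$. Once it reaches $-t_0$, it increases with slope $(\Delta+O(\sqrt\rho))/\gamma$. If the ray reaches neither of the levels $0$ and $t-s+o(1)$ before radius $\Delta/2+\rho/2$, it contributes negligibly to both sides of (12). Otherwise it crosses both levels, at radii that differ by
$$\frac{\gamma\,(t-s+o(1))}{\Delta+O(\sqrt\rho)}.$$
The radius $|Y_1-\bar x|$ is independent of the direction, and its hazard rate at these radii is $(\Delta+O(\rho))/(4\gamma)$. The two tail probabilities thus have ratio $e^{(s-t)/4}(1+O(\sqrt\rho))$. Integrating over directions proves (12).

**Step 4: balance of the fluxes.** Put
$$A=e^{s/4}\,\bar m_iJ_{ij},\qquad A'=e^{-s/4}\,\bar m_jJ_{ji}.$$
Take $\rho$ so small that $C\rho<c_0$. Then the error in (10), multiplied by the jump probability of Step 3, is negligible. Combining (10), (11) and (12), we get
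$$\mathbb P_\mu[\ell(Y_0)\le-\varepsilon,\ \ell(Y_1)>t]=(1+O(\sqrt\rho))\,e^{-t/4}A+\text{negligible},$$
and, exchanging the two sides of the cut,
$$\mathbb P_\mu[\ell(Y_0)\ge\varepsilon,\ \ell(Y_1)<-t]=(1+O(\sqrt\rho))\,e^{-t/4}A'+\text{negligible}.$$

It remains to control $q=\mu(|\ell|<\varepsilon)$. If $|\ell(y)|<\varepsilon\le1$, then $v(y)\ge\nu_y(S^-)\nu_y(S^+)\Delta^2\ge\Delta^2/6$. By (F3), from any point, the next iterate lies in this set with probability $o(1)$. The two displays with $t=\pm\varepsilon$ then give
$$q\le C(\varepsilon+\sqrt\rho)(A+A')+o(1)\,q+\text{negligible}.$$
By stationarity, $\mathbb P_\mu[\ell(Y_0)\le0<\ell(Y_1)]=\mathbb P_\mu[\ell(Y_1)\le0<\ell(Y_0)]$. Up to $O(q)$, these are the two displayed probabilities with $t=0$. Hence
$$|A-A'|\le C(\varepsilon+\sqrt\rho)(A+A')+\text{negligible}.\tag{13}$$

By (9) and (13), $\bar m_j\ge e^{-o(1)/\gamma}\bar m_i-e^{-c/\gamma}$ along every edge of the tree, in both directions. Since $\sum_l\bar m_l\to1$, every $\bar m_l$ is at least $e^{-o(1)/\gamma}$. The negligible term in (13) is therefore $o(A)$. Letting $\gamma\to0$ and then $\varepsilon,\rho\to0$, we obtain $A/A'\to1$, that is,
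$$\frac{\bar m_j}{\bar m_i}=(1+o(1))\,\sqrt{\frac{w_j}{w_i}}\;\frac{J_{ij}}{J_{ji}}.$$
Define $a_1=1$ and $a_j/a_i=J_{ij}/J_{ji}$ along the edges of the tree. These numbers do not depend on $w$.

If $d_i(y)\le\Delta_0/8$, then $d_i(D(y))\le\Delta_0/4+o(1)$. So $m_i(\gamma,w)=\bar m_i+O(e^{-c_0/\gamma})=(1+o(1))\bar m_i$. This proves the first statement.

**Atoms.** If $p_i=\delta_{x_i}$, then $\mu_i=\mathcal N(x_i-\gamma\nabla f(x_i),2\gamma I_d)$, and $\{\ell_{ij}>0\}$ is the half-space of points closer to $x_j$ than to $x_i$. The Gaussian tail asymptotics give
$$\frac{J_{ij}}{J_{ji}}\to\exp\Big(-\tfrac14\langle\nabla f(x_i)+\nabla f(x_j),\,x_j-x_i\rangle\Big).$$
For quadratic $f$ the trapezoidal rule is exact, so this limit equals $e^{-(f(x_j)-f(x_i))/2}$. Hence we can take $a_i=e^{-f(x_i)/2}$. $\square$
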